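# Signature Table Systems and Learning from Random Examples

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A polynomial time method is given for learning a signature table system from random examples when neither its tables nor its schema are known. The target must have binary alphabets and unate tables with a bounded number of inputs, and the variables must be independent. Equivalently, read-once formulas over every finite unate basis are learnable under every product distribution. The learned system may use larger alphabets than the target. It is then shown that systems of two-input AND and exclusive-or tables cannot be learned from uniform noiseless examples in polynomial time, even if only the input polarities are unknown, unless parities can be learned in polynomial time at some constant noise rate. Under that hardness assumption, the two results classify all finite sets of binary tables which are closed under fixing, negating, and identifying inputs and negating the output.**

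## I. Introduction

Samuel [2] trained his signature tables on examples which he could not choose, by counting how often each table entry occurred with a good outcome. Biermann, Fairfield, and Beres [1] characterized the functions that such systems represent and examined this *summing method*. They showed that it fails completely on a parity function. They suggested two reasons for its success in practice: the weight of a row of the function's matrix may reveal its profile, and the inputs are not equiprobable. For an unknown schema they offered exhaustive search over the complete function table. This leaves the question of which systems can be learned efficiently from examples at all.

A system with binary alphabets is a read-once formula whose gates are its tables. If the learner may ask membership and equivalence queries, every basis of bounded fan-in is learnable (Bshouty, Hancock, and Hellerstein [3]). If the examples come from an arbitrary distribution, AND and OR gates are already cryptographically hard [4], [5], because the distribution can copy variables. Classifications by basis for formulas with repeated variables are discussed by ten Cate [6].

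For examples with independent variables, the known results concern particular gates. Goldman, Kearns, and Schapire [7] identified majority and NAND formulas of logarithmic depth under suitable fixed distributions. Schapire [8] learned formulas of AND, OR, and NOT gates, including a probabilistic version of them, under every product distribution. His is the closest earlier algorithm. We share its general plan of disregarding variables of small influence and recovering a tree from statistics on a few variables at a time.

This paper shows that the particular gates do not matter. Arbitrary unate tables of bounded fan-in can be learned, at any depth, and once a schema has been found the summing method fills it in. We also show that admitting the exclusive-or table makes the problem as hard as learning parities with noise.

The second result uses a recursion in which the noise for one linear equation is computed from other equations. That device is due to Kim [9] for learning with errors and to Ding, Jain, and Komargodski [10] for noisy parities, and no credit for it is claimed here. What we add is its arrangement as one public read-once formula with secret polarities, and the consequences for learning. One consequence is that finite automata are hard to learn under the uniform distribution. Daniely and Vardi [11] proved this from a different assumption, the existence of local pseudorandom generators of every polynomial stretch.

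## II. Binary Systems and Their Learnable Classes

A *signature table system* is a tree of tables whose leaves are distinct variables among $x_1,\dots,x_n$. The variables and the top output are binary throughout. The tree without the table entries is the *schema*. A *wire* is a variable or a table output, and its *base set* is the set of variables at or below it. The system is *binary* if every wire has alphabet $\{0,1\}$.

As in [1], $M(f,S)$ is the matrix of values of $f$ with rows indexed by assignments to $S$ and columns by assignments to the other variables. Its number of distinct rows is its *row multiplicity*. A schema has a binary instantiation computing $f$ exactly when every base set has row multiplicity at most two [1, Theorem 1].

A binary table is *unate* if negating some of its inputs makes it monotone nondecreasing. Every threshold table is unate. A table is *affine* if it is the sum modulo two of a constant and some inputs. An *example* is a pair $(x,f(x))$ in which the $x_i$ are independent with $\Pr[x_i=1]=p_i$. The *error* of a hypothesis is the probability that it differs from $f$ on such an $x$.

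*Theorem 1:* Let $f$ be computed by a binary system whose tables are unate and have at most $r$ inputs each. There is an algorithm which, given $n,r,\varepsilon,\kappa$ and examples from any product distribution, finds with probability at least $1-\kappa$ a signature table system of error at most $\varepsilon$. It is not told the schema, the tables, or the distribution. Its time is polynomial in $(n/\varepsilon)^r$ and $\log(1/\kappa)$. The tables it produces have at most $r$ inputs and alphabets of size $O(n/\varepsilon)$.

The same holds if the labels are independently reversed at a fixed rate no greater than a given $\eta<1/2$, the time being polynomial also in $1/(1-2\eta)$.

To state the limit on this result, we recall the problem of *learning parity with noise* (LPN) at rate $\eta$. One must find an unknown $s\in\{0,1\}^q$ from independent samples $(a,\langle a,s\rangle\oplus e)$, where $a$ is uniform and $e=1$ with probability $\eta$. The *LPN assumption* is that there is no constant $\eta\in(0,1/2)$ at which this can be done in randomized polynomial time. For background see [12], [13].

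We say that a class is *weakly learnable in time $n^c$* if, for all large $n$ and every target in the class, an algorithm with that running time can examine uniform examples and then guess the label of a new uniform point with probability at least $1/2+n^{-c}$. Its hypothesis may have any form.

*Theorem 2:* Consider the targets $\Phi(x\oplus k)$, where $\Phi$ is a binary system of two-input AND and exclusive-or tables which is given to the learner, and only $k\in\{0,1\}^n$ is unknown. If these are weakly learnable in time $n^c$, then LPN is solvable in polynomial time at a positive constant rate depending on $c$.

Call a set of binary tables *closed* if it is preserved by negating an input or the output, permuting inputs, fixing an input, and identifying two inputs. The threshold tables with at most $r$ inputs form a closed set. So do all tables with at most $r$ inputs.

*Theorem 3:* Let $\mathcal T$ be a finite closed set of binary tables. If all its tables are unate, or all are affine, then systems built from $\mathcal T$ are learnable in polynomial time under every product distribution, with the schema unknown. Otherwise, under the LPN assumption, they are not weakly learnable in polynomial time, even with the schema known.

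All proofs appear in the Appendix. The next two sections develop the algorithm of Theorem 1, and Section V gives the construction for Theorem 2.

## III. Deriving a Schema from Examples

The true schema cannot always be recovered. Suppose that $f=x_1\wedge(w\vee(x_2\wedge x_3))$, where $w$ is a conjunction of many further variables. The examples will look like those of $x_1\wedge x_2\wedge x_3$, and the learner may group $x_1$ with $x_2$. One such mistake is harmless. The difficulty is to keep each mistake from enlarging the next through as many as $n$ levels. We will show that every grouping made by the algorithm is *exactly* correct for a single function $f^\circ$ close to $f$.

Assume $n,r\ge2$ and $0<\varepsilon<1$, and put

$$\theta=\frac{\varepsilon}{32n^2},\qquad \delta=\theta^{7r+9}.$$

For a function $h$ and a set $T$ of variables, define

$$c_h(T)=E\Big[h(x)\prod_{i\in T}(x_i-p_i)\Big].$$

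Write $c(T)$ for $c_f(T)$ and $c_h(i)$ for $c_h(\{i\})$. The schema is built as follows.

1) Obtain estimates $\tilde c(T)$ within $\delta$ of $c(T)$ for all $|T|\le 2r$. Let the set $R$ of *representatives* consist of all variables, each representing itself.

2) Find a set $K\subseteq R$ with $2\le|K|\le r$, a member $a\in K$, and numbers $\lambda_B\in[-1,1]$ for the nonempty $B\subseteq K$, such that

$$|\tilde c(B\cup U)-\lambda_B\,\tilde c(\{a\}\cup U)|\le2\delta \tag{1}$$

whenever $U\subseteq R\setminus K$ and $|B|+|U|\le2r$.

3) Create a blank table whose inputs are the wires represented by the members of $K$. Let $a$ represent its output, and delete the rest of $K$ from $R$. Return to Step 2) if $|R|\ge2$.

Step 2) tries every $K$ and $a$. Each $\lambda_B$ is found by intersecting intervals. All tests use the original estimates, so no statistic is ever computed from a possibly mistaken table.

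*Lemma 1:* Step 2) always succeeds. For the base set $S$ of every table created, there are numbers $\lambda(B),\nu(U)\in[-1,1]$ such that

$$|c(B\cup U)-\lambda(B)\nu(U)|\le4n\delta$$

for all nonempty $B\subseteq S$ and all $U$ disjoint from $S$ with $|B|+|U|\le 2r$.

Lemma 1 concerns only sets of $2r$ variables, whereas row multiplicity concerns the whole function. To connect them, introduce the polynomials

$$F(\xi)=\sum_T c(T)\prod_{l\in T}\xi_l,\qquad J_{ijk}=F_iF_{jk}-F_jF_{ik},$$

where subscripts on $F$ denote partial derivatives and $i,j,k$ are distinct. The vanishing of $J_{ijk}$ says that $F_i/F_j$ does not depend on $\xi_k$, which is Leontief's condition for separability [14].

A *probe* for $i,j,k$ is a real point $\xi$ whose coordinates have absolute value at most $1/\theta$ and vanish outside some set of at most $2r$ variables containing $i,j,k$.

*Lemma 2:* If $S$ is the base set of a table created by the algorithm, $i,j\in S$, and $k\notin S$, then $|J_{ijk}|<\theta^{2r+7}$ at every probe.

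*Lemma 3:* There is a unate function $f^\circ$ with $\Pr[f\ne f^\circ]\le4n\theta$ which has the following property. For every set $S$ such that $M(f^\circ,S)$ has more than two distinct rows, there are $i,j\in S$, $k\notin S$, and a probe at which $|J_{ijk}|\ge\theta^{2r+7}$.

Lemma 3 is the main step. Its polynomial $J_{ijk}$ belongs to $f$, and the distance between $f$ and $f^\circ$ may be far larger than $\theta^{2r+7}$, so it cannot be proved by treating one function as a small perturbation of the other. The proof instead uses the large coordinates allowed in a probe. Moving one variable far outside its natural range can set an entire subtree to a chosen value.

Together, the lemmas show that $f^\circ$ has row multiplicity at most two at every base set of the derived schema.

## IV. Filling in the Tables by Summing

Let $1/\gamma$ be a positive integer. The tables are filled from the bottom upward. For each combination $y$ of inputs to the current table, obtain nonnegative estimates $A(y)$ and $D(y)$ of the probabilities that $y$ occurs with label 1 and with label 0. Each estimate is to be accurate to within $\tau=\gamma(1+1/\gamma)^{-r}$. The entry for $y$ is

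$$\frac{A(y)}{A(y)+D(y)}$$

rounded to a multiple of $\gamma$, with $0/0$ read as 0. The entries of the top table are finally rounded to 0 or 1. Apart from a change of scale, this is the summing method with a fine quantization.

*Lemma 4:* Let the variables be independent. Let a schema use all of them and have between 2 and $r$ inputs at each table.

a) Suppose that a unate $f^\circ$ with $\Pr[f\ne f^\circ]\le\varepsilon'$ has row multiplicity at most two at every base set. Then the summing method has error at most $4n(\varepsilon'+2\gamma)$.

b) Suppose that the schema has $H$ levels and that, at every base set $S$, the rows of $M(f,S)$ are totally ordered entry by entry. Then the summing method has error at most $2^{H+1}n\gamma$.

Both parts rest on the fact that the distance between two comparable rows equals the difference of their weights. This gives a precise form to the first explanation suggested in [1].

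Part a) is independent of the depth and completes the algorithm. Part b) applies to known shallow schemas such as Samuel's. It covers targets with internal alphabets of any size, provided that the alphabets can be ordered so as to make every table monotone.

## V. A System Which Supplies Its Own Noise

Let $q$ be even and $d\ge2$. A *block* is a copy of the function

$$Q(a_0,\dots,a_q)=a_0\oplus a_1a_2\oplus a_3a_4\oplus\cdots\oplus a_{q-1}a_q .$$

Define

$$\Phi_0=Q,\qquad \Phi_\ell=Q\oplus\big(\Phi_{\ell-1}^{(1)}\wedge\cdots\wedge\Phi_{\ell-1}^{(d)}\big),$$

where every block has its own variables. Then $\Phi_L$ is a system of two-input AND and exclusive-or tables. Its blocks are the nodes of a $d$-ary tree. There are $V\le2d^L$ nodes and $n=(q+1)V$ variables.

Unknown polarities add an unknown parity to each block. If the outputs of the children look random, their conjunction acts on that parity as noise of rate $2^{-d}$, and the parent's output looks random in turn. The bottom blocks have no noise, but they affect the top so rarely that its absence goes unnoticed. The next lemma is the version of the recursion of [9], [10] that we need. The *advantage* of a test is the difference between its acceptance probabilities on two distributions.

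*Lemma 5:* Suppose that a test has advantage $\omega$ in distinguishing $m$ uniform examples of $\Phi_L(x\oplus k)$, with $k$ uniform, from $m$ examples with independent uniform labels. Then a test using polynomial additional time distinguishes $m$ LPN samples of dimension $q$ and rate $2^{-d}$, with uniform secret, from uniform samples with advantage at least

$$\frac{\omega-m\,(d\,2^{1-d})^L}{V}.$$

A polynomial time learner thus meets a system whose size is multiplied by $d$ at each level, while the number of examples it can withstand is multiplied by $2^{d-1}/d$. Taking $d$ large gives Theorem 2.

Unequal input probabilities do not remove the difficulty. For any fixed rational $p\in(0,1)$, replace each variable by the parity of $q$ new variables of bias $p$. That parity is within $|1-2p|^q$ of uniform, and the reduction can sample the new variables conditionally on it. The proof of Theorem 2 then applies with a larger $d$. So the second explanation suggested in [1] is not sufficient by itself.

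The construction also applies to a *chain*, in which each table reads one variable and the output of the preceding table. A chain is an ordered binary decision diagram, and its *width* is its largest alphabet size.

*Theorem 4:* Let the order of the variables be known to the learner.

a) Under the LPN assumption, chains of width at most $\log_2 n$ are not weakly learnable in polynomial time. Hence neither are deterministic finite automata with $O(n\log n)$ states on uniform strings of length $n$.

b) Fix $\beta\in(0,1)$, and suppose that LPN at rate $2^{-\lceil\beta\log_2q\rceil}$ has no polynomial time algorithm. Then, for every $c\ge1$, chains of width $\lfloor2c/\beta\rfloor+5$ are not weakly learnable in time $n^c$.

## VI. Conclusion

When the variables are independent, a binary system of unate tables of bounded fan-in can be learned from counts over random examples, with no knowledge of its schema. Under the LPN assumption, combining AND tables with exclusive-or tables defeats every polynomial time method, although each kind alone is learnable.

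Three cases remain open here. Theorem 3 does not cover sets which are not closed, such as the multiplexer by itself. Theorem 1 does not cover monotone systems with larger alphabets and an unknown schema. Theorem 4 does not exhibit one fixed width that requires superpolynomial time.

## Appendix

*Conventions for Lemmas 1–3:* Unused variables can be attached through tables that ignore them, so we assume that all variables occur. Negations can be pushed down to the variables, since the negation of a monotone table is a monotone table of negated inputs. Negating $x_i$ changes only the signs of the $c(T)$ with $i\in T$, and this does not affect the assertions. We therefore assume that all tables are monotone.

A table evaluated at real arguments means its multilinear extension. Since base sets of sibling wires are disjoint, the extension of a system is the composition of the extensions of its tables. For any $h$,

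$$\sum_T c_h(T)\prod_{l\in T}\xi_l=E\Big[h(x)\prod_l\big(1+(x_l-p_l)\xi_l\big)\Big]$$

is the extension of $h$ at the point with coordinates $p_l+p_l(1-p_l)\xi_l$. At $\xi=0$ every wire carries its mean.

For monotone Boolean $h$, the number $c_h(i)$ is $p_i(1-p_i)$ times the probability that changing $x_i$ changes $h$. Consequently

$$|c_h(T)|\le c_h(i)\quad(i\in T),\qquad \operatorname{Var}h\le\sum_i c_h(i). \tag{2}$$

The first inequality follows by averaging over $x_i$ first and using $|x_l-p_l|\le1$. For the second, resampling $x_i$ changes $h$ with probability $2c_h(i)$, while resampling all variables changes it with probability $2\operatorname{Var}h$.

*Proof of Lemma 1:* In the true system, choose a lowest table whose base set contains at least two members of $R$. Let $K$ consist of these members. Each input of the table has at most one of them below it, so $|K|\le r$.

If $h$ is the output of this table, then $f=u+vh$, where $u$ and $v$ depend only on variables outside its base set. Independence gives

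$$c(B\cup U)=c_h(B)c_v(U)$$

for nonempty $B\subseteq K$ and $U\subseteq R\setminus K$. Choose $a\in K$ to maximize $c_h(a)$. Set $\lambda_B=c_h(B)/c_h(a)$, or $\lambda_B=0$ if $c_h(a)=0$. By (2), $|\lambda_B|\le1$ and $c(B\cup U)=\lambda_Bc(\{a\}\cup U)$. Thus (1) has a solution.

Whichever solution is chosen, (1) holds for the true coefficients with $4\delta$ in place of $2\delta$. Follow a set $T=B\cup U$ through the rounds, up to and including the one that creates $S$. Whenever the current $T$ meets $K$, record the factor $\lambda_{T\cap K}$ and replace $T\cap K$ by $\{a\}$. The size of $T$ never increases, and every factor has absolute value at most one. Hence $c(B\cup U)$ is within $4n\delta$ of the product of the factors times the coefficient of the final set.

Each of these rounds takes place wholly inside or wholly outside $S$. The factors from inside depend only on $B$, and we call their product $\lambda(B)$. The final set consists of the representative of $S$ and a set determined by $U$. Its coefficient, multiplied by the factors from outside, defines $\nu(U)$. ∎

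*Proof of Lemma 2:* Let $W$ be the set of at most $2r$ variables in the definition of the probe. Only coefficients $c(T)$ with $T\subseteq W$ and $T\cap S\ne\emptyset$ contribute to the four derivatives in $J_{ijk}$.

Replace these coefficients by the products in Lemma 1. The derivatives become those of a polynomial in the variables of $S$ multiplied by a polynomial in the other variables. For such a product, $J_{ijk}=0$.

Before and after the replacement, each derivative has absolute value at most $Z=(2/\theta)^{2r}$, and it changes by at most $4n\delta Z$. Since $\theta\le1/16$ and $16n<\theta^{-2}$,

$$|J_{ijk}|\le16n\delta Z^2<\theta^{-2}\,\theta^{7r+9}\,\theta^{-5r}=\theta^{2r+7}.\qquad∎$$

*Proof of Lemma 3:* We construct $f^\circ$, record what a probe can do, locate three variables, and then distinguish two cases.

*The function $f^\circ$.* Call a variable $i$ *heavy* if $c(i)\ge\theta$, and call a wire heavy if its base set contains a heavy variable. All others are *light*.

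Fix the light variables at random according to their distribution. By resampling them one at a time, we see that the resulting function differs from $f$ with expected probability at most $2n\theta$. So this probability exceeds $4n\theta$ with chance at most $1/2$. There are at most $n$ maximal light wires, so the chance that any of them receives a value of probability less than $1/(4n)$ is at most $1/4$. Choose an assignment for which neither event occurs, and call the resulting monotone function $f^\circ$.

Also fix, arbitrarily, the heavy variables on which $f^\circ$ does not depend. Call the remaining variables, and all wires above them, *live*. Every other wire is *dead* and has a fixed value. The *reduced form* of a live table is obtained by substituting the values of its dead inputs. It is monotone and depends on every live input.

*What a probe can do.* We use three facts about the original system.

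(i) Suppose that all side inputs along some part of the path from a heavy variable to the top carry their means. Then that part acts as an affine map of $[0,1]$ into itself with slope at least $\theta$. Indeed, each table contributes a slope in $[0,1]$, and $c(i)$ is $p_i(1-p_i)$ times the product of the slopes on the whole path. In particular, $c_h(i)\ge\theta$ for every wire $h$ at or above a heavy variable $i$.

(ii) A live input of a live table can be given any value in $[0,1]$ by moving the coordinate of any one live variable in its base set by at most $1/\theta$. A dead input of a live table can be given its fixed value by moving one suitable coordinate by at most $1/\theta$.

For a heavy input this follows from (i). A light input $h$ is a maximal light wire, so its fixed value has probability $\pi\ge1/(4n)$. By (2), the distance from its mean to that value is

$$1-\pi=\frac{\operatorname{Var}h}{\pi}\le4n^2\max_l c_h(l).$$

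A movement of at most $4n^2\le1/\theta$ therefore suffices.

(iii) Each live input of a live table takes each Boolean value with probability at least $\theta$, and each dead input takes its fixed value with probability at least $\theta$. For a heavy input $h$, both $\Pr[h=0]$ and $\Pr[h=1]$ are at least the covariance $c_h(i)\ge\theta$. For a light input the probability is at least $1/(4n)$.

*Three variables.* Let $P$ be the multilinear extension of $f^\circ$ in the live variables, and put $J^\circ_{ijk}=P_iP_{jk}-P_jP_{ik}$. Suppose that $M(f^\circ,S)$ has more than two distinct rows. Then $S$ contains at least two live variables. We claim that $J^\circ_{ijk}\not\equiv0$ for some live $i,j\in S$ and live $k\notin S$.

Assume otherwise, and write $P=P(X,Y)$, with $X$ the live variables in $S$. All $P_i$ are positive in the open unit cube, and the ratios $P_i/P_j$ for $i,j$ in $X$ do not depend on $Y$. Put $C(X)=P(X,\tfrac12,\dots,\tfrac12)$. Then $P_i/C_i$ is the same function for every $i$ in $X$. By multilinearity it does not depend on $x_i$, so it depends only on $Y$. It follows that

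$$P=P^{(0)}(Y)+P^{(1)}(Y)\,C(X)$$

for polynomials $P^{(0)}$ and $P^{(1)}$. Since the rows are not all equal, $P^{(1)}\ne0$ at some Boolean $Y$. Hence $C$ takes at most two values at Boolean points, and there are at most two rows. This contradiction proves the claim.

Fix such $i,j,k$. Let $u$ be the table where the paths from $i$ and $j$ meet, and let $g$ be its reduced form. The variable $k$ lies below $u$, since otherwise $P_i/P_j$ would not depend on it. Let $\sigma$ be the derivative of the top output with respect to the output of $u$. Our probes move only variables below $u$, so $\sigma\ge\theta$ by (i).

We will use two elementary bounds. A nonzero integer polynomial in at most $r$ variables, of degree at most two in each, has absolute value at least $4^{-r}$ at some point with coordinates in $\{0,\frac12,1\}$. The extension of a Boolean function of at most $r$ variables which is not identically zero is at least $2^{-r}$ at the *center*, where all coordinates equal $\frac12$.

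*Case 1: the variables $i,j,k$ enter $u$ through three different inputs $s,t,e$.* Let $\sigma_i,\sigma_j,\sigma_k$ be the derivatives of these inputs with respect to the three variables. When the dead inputs of $u$ carry their fixed values, the chain rule gives

$$J_{ijk}=\sigma^2\sigma_i\sigma_j\sigma_k\,(g_sg_{te}-g_tg_{se}).$$

The same formula, with other slopes, holds for $J^\circ_{ijk}$. The expression in parentheses is therefore a nonzero polynomial. Use (ii) to reach a point where its absolute value is at least $4^{-r}$, controlling $s,t,e$ by $i,j,k$. At this probe, $|J_{ijk}|\ge\theta^54^{-r}\ge\theta^{2r+7}$.

*Case 2: the variable $k$ enters $u$ through the same input as $i$ or $j$.* By symmetry, suppose that $i$ and $k$ enter through $z$ and that $j$ enters through $t$. Let $y$ denote the other live inputs of $u$.

The paths from $i$ and $k$ meet at a lower table $v$, with reduced form $h$. Let them enter it through $s$ and $e$, and let $y'$ denote its other live inputs. Let $\sigma_i,\sigma_j,\sigma_k$ be the derivatives of $s,t,e$ with respect to $i,j,k$.

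By (ii), we give the dead inputs of $u$ and $v$ their fixed values and set $t=\frac12$ by moving $j$. We may also choose $y$ and $y'$ freely in their unit cubes. At most $2r-1$ variables are involved, including $i,j,k$, so the result is a probe. The side inputs between $v$ and $u$ keep their means. Thus

$$z=\alpha+\beta h,\qquad \alpha\ge0,\quad \beta\ge\theta,\quad \alpha+\beta\le1 .$$

Let $G_0(y)$ and $G_1(y)$ be the values of $g_t$ at $z=0$ and $z=1$. They are extensions of Boolean functions, not both zero. Put

$$\mu=h_{se},\qquad \Delta=h\,h_{se}-h_sh_e .$$

Both depend only on $y'$, and $|\mu|\le1$ on the unit cube. The derivatives we need are

$$F_i=\sigma\sigma_i\beta g_zh_s,\qquad F_{ik}=\sigma\sigma_i\sigma_k\beta g_z\mu,$$

$$F_j=\sigma\sigma_jg_t,\qquad F_{jk}=\sigma\sigma_j\sigma_k\beta(G_1-G_0)h_e .$$

Substituting $g_t=(1-z)G_0+zG_1$ gives

$$J_{ijk}=-\sigma^2\sigma_i\sigma_j\sigma_k\,\beta\,g_z\,\Gamma, \tag{3}$$

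where

$$\Gamma=\big((1-\alpha)G_0+\alpha G_1\big)\mu+\beta(G_1-G_0)\Delta .$$

The same calculation applies to $P$. There the numbers $\alpha,\beta$ are replaced by the polynomials $\alpha^\circ,\beta^\circ$ which describe the path of reduced tables between $v$ and $u$. The resulting $\Gamma^\circ$ is not identically zero. We now choose $y$ and $y'$ so that

$$g_z\ge2^{-r},\qquad |\Gamma|\ge\tfrac12\,8^{-r}\theta^r. \tag{4}$$

Suppose first that $\mu\equiv0$. Since $\Gamma^\circ\not\equiv0$, there is a Boolean $y$ with $|G_1-G_0|=1$. At that $y$ the table $g$ is the AND or the OR of $z$ and $t$, so $g_z=\frac12$. With $y'$ at the center, $|\Delta|=h_sh_e\ge4^{-r}$. Hence $|\Gamma|\ge\theta4^{-r}$, and (4) holds.

Suppose next that $\mu\not\equiv0$. At some Boolean point $y'_0$ the table $h$ is the AND or the OR of $s$ and $e$. Negating every wire interchanges these possibilities, preserves monotonicity and (i)–(iii), and preserves $|J_{ijk}|$ at corresponding probes. So assume it is the AND, which gives $\mu(y'_0)=1$ and $\Delta(y'_0)=0$. Put $y$ at the center, so that $g_z\ge2^{-r}$.

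If $G_0\not\equiv0$, take $y'=y'_0$. Then $\Gamma\ge(1-\alpha)G_0\ge\theta2^{-r}$, and (4) holds.

If $G_0\equiv0$, then $G_1\ge2^{-r}$ at the center, and

$$\Gamma=G_1(\alpha\mu+\beta\Delta),\qquad \Gamma^\circ=G_1(\alpha^\circ\mu+\beta^\circ\Delta).$$

At least one of the following two situations must occur.

a) $\alpha^\circ\not\equiv0$. Then some reduced table strictly between $v$ and $u$ outputs 1 when its path input is 0 and its other live inputs have certain Boolean values. By (iii) and independence, those values and the fixed values of its dead inputs occur together with probability at least $\theta^{r-1}$. By monotonicity, the original table, with side inputs at their means, outputs at least $\theta^{r-1}$ for every path input in $[0,1]$. Applying (i) to the rest of the path up to $z$ gives $\alpha\ge\theta^r$. At $y'_0$ we obtain $\Gamma\ge2^{-r}\theta^r$.

b) $\Delta\not\equiv0$. Choose $y'_1$ in the unit cube with $|\Delta(y'_1)|\ge4^{-r}$. If $\alpha\ge\frac12\theta4^{-r}$, use $y'_0$. Otherwise use $y'_1$. In either event $|\alpha\mu+\beta\Delta|\ge\frac12\theta4^{-r}$, so $|\Gamma|\ge\frac12\theta8^{-r}$.

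This establishes (4) in all situations. By (3), (i), and $\theta\le1/16$,

$$|J_{ijk}|\ge\tfrac12\,16^{-r}\theta^{r+6}\ge\theta^{2r+7}.\qquad∎$$

*Proof of Lemma 4:* Consider a table with input tuple $y$. Let $\hat w=A/(A+D)$, and let $A^*,D^*$ be the probabilities that $A,D$ estimate. Then

$$\Pr[y]\,\big|\hat w-E[f\mid y]\big|=\big|\hat w(D^*-D)-(1-\hat w)(A^*-A)\big|\le\tau .$$

There are at most $(1+1/\gamma)^r$ tuples. Hence the table's output $\bar y$, before the final rounding at the top, satisfies

$$E\big|\bar y-E[f\mid y]\big|\le2\gamma. \tag{5}$$

For part a), call a wire *current* if it is a variable or a completed table output and does not yet feed a completed table. Current wires have disjoint base sets and so are independent. Let $\varphi$ be the conditional expectation of $f^\circ$ given the current wires. Initially $\varphi=f^\circ$.

Suppose the next table has base set $S$. Since $f^\circ$ is unate, $M(f^\circ,S)$ has a least row and a greatest row, and by hypothesis it has no others. Thus $f^\circ=u+vz$, where $z$ is a Boolean function on $S$, the functions $u,v$ depend on the other variables, and $v\ge0$.

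Let $o$ denote the current wires outside $S$. Completing the table changes $\varphi$ from

$$E[u\mid o]+E[v\mid o]\,E[z\mid y]$$

to the same expression with $\bar y$ in place of $y$. Put $w=E[f^\circ\mid y]=Eu+Ev\cdot E[z\mid y]$. Since $E[v\mid o]$ is nonnegative and independent of $y$, the mean absolute change in $\varphi$ equals $E|w-E[w\mid\bar y]|$. By (5),

$$E\big|w-E[w\mid\bar y]\big|\le2E|w-\bar y|\le2(\varepsilon'+2\gamma).$$

Just before the top table is completed, $\varphi=w$. There are at most $n-1$ tables, so the top output satisfies $E|f^\circ-\bar y|\le2(n-1)(\varepsilon'+2\gamma)$. Rounding to 0 or 1 at most doubles this quantity, and passing from $f^\circ$ to $f$ adds at most $\varepsilon'$.

For part b), put $w_S=E[f\mid x_S]$ and $e_S=E|w_S-\bar y|$ for the table with base set $S$. Draw two assignments to $S$ independently given the input tuple $y$. Pass from one to the other by changing the variables below one input at a time.

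An input which is a variable does not change. For an input from a table with base set $S'$, the variables outside $S'$ have their original distribution and are independent of the two assignments to $S'$. The rows of $M(f,S')$ are comparable, so the probability that $f$ changes is the expected absolute difference between the two values of $w_{S'}$. This is at most $2e_{S'}$, because both assignments give the same table output.

By Jensen's inequality, $E|w_S-E[f\mid y]|\le2\sum_{S'}e_{S'}$. With (5) this gives $e_S\le2\gamma+2\sum_{S'}e_{S'}$. At the top, $w_S=f$ and $e_S\le2^Hn\gamma$. Rounding at most doubles the error. ∎

*Proof of Theorem 1:* Derive a schema as in Section III, and fill it with $1/\gamma=\lceil16n/\varepsilon\rceil$. By Lemmas 2 and 3, Lemma 4a) applies with $\varepsilon'=4n\theta$. The error is at most $16n^2\theta+8n\gamma\le\varepsilon$.

To estimate $c(T)$, first estimate each $p_i$ within $\delta/(4r)$, and then estimate the resulting expectation within $\delta/2$. The whole algorithm uses $(n/\varepsilon)^{O(r)}$ operations and that many expectations of bounded functions of an example, each to accuracy $(\varepsilon/n)^{O(r)}$. Fresh samples and Hoeffding's inequality supply all the estimates within the stated time and confidence.

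These estimates are statistical queries. Kearns [15] showed that any algorithm using only such queries can be simulated under independent label noise of rate at most $\eta<1/2$, with overhead polynomial in the number of queries, the inverse accuracy, $\log(1/\kappa)$, and $1/(1-2\eta)$. This gives the last assertion. ∎

*Proof of Lemma 5:* Number the nodes $1,\dots,V$, with children before parents. Define an experiment $\mathcal E_t$ for $0\le t\le V$. The key $k$ is chosen once, and $m$ uniform inputs are drawn. In each example, nodes $1,\dots,t$ output fresh uniform bits. Every later node outputs $Q(a\oplus k')\oplus e$, where $a$ and $k'$ are its parts of the input and the key. The bit $e$ is the conjunction of its children's outputs or, at a bottom node, a fresh bit equal to 1 with probability $2^{-d}$. The inputs and the top outputs are revealed. In $\mathcal E_V$ the labels are uniform.

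The real examples differ from $\mathcal E_0$ only by the noise at the $d^L$ bottom nodes. Introduce this noise one node at a time. A change at a bottom node reaches the top only if all $(d-1)L$ siblings along its path output 1. For each fixed key these siblings are independent, since their subtrees are disjoint. Each is uniform because of its own variable $a_0$. The statistical distance between the real examples and $\mathcal E_0$ is therefore at most $m\,d^L2^{-(d-1)L}$.

In $\mathcal E_{t-1}$, the bit $e$ at node $t$ is independent noise of rate $2^{-d}$, since any children of $t$ output fresh bits which are used nowhere else. Moreover,

$$Q(a\oplus k')=Q(a)\oplus\langle(a_1,\dots,a_q),s\rangle\oplus Q(k'),$$

where $s=(k'_2,k'_1,k'_4,k'_3,\dots)$. The pair $(s,Q(k'))$ is uniform, because $Q(k')$ contains the summand $k'_0$.

Given $m$ challenge samples $((a_1,\dots,a_q),b)$, choose $t$ uniformly and choose one uniform bit $b_0$. For each sample, draw $a_0$, use $a=(a_0,\dots,a_q)$ as the input of node $t$, and let that node output $Q(a)\oplus b\oplus b_0$. Simulate everything else as in $\mathcal E_t$. LPN samples produce exactly $\mathcal E_{t-1}$, and uniform samples produce exactly $\mathcal E_t$. Run the given test on the result. Averaging over $t$ gives the stated advantage. ∎

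*Proof of Theorem 2:* Choose a constant $d\ge2$ with $d\,2^{1-d}\le d^{-(4c+1)}$, and let $L=\lceil\log_dq\rceil$. Then $n=O(q^2)$ and $(d\,2^{1-d})^L\le q^{-4c-1}$.

Give the learner all but the last of $m=\lceil n^c\rceil+1$ examples, stop it after $n^c$ steps, and accept if it predicts the last label. This test has advantage at least $n^{-c}$. Since $mq^{-4c-1}=o(n^{-c})$, Lemma 5 gives a polynomial time test for LPN at rate $2^{-d}$ with inverse polynomial advantage.

The passage from testing to finding the secret is standard (cf. [12]). Adding $\langle a,s'\rangle$ to the labels, for a fresh uniform $s'$ in each batch, makes the secret uniform. By repetition we can therefore distinguish LPN samples with any fixed secret from uniform samples, with error at most $1/(3q)$. Now replace coordinate $i$ of every sample by a fresh bit. If $s_i=0$ the samples remain LPN samples, and if $s_i=1$ they become uniform. This determines every $s_i$. An odd dimension is handled by adding a dummy coordinate. ∎

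*Proof of Theorem 3:* The unate case is Theorem 1. In the affine case the target is affine, and Gaussian elimination finds an affine function consistent with the examples. There are only $2^{n+1}$ such functions, so $O((n+\log(1/\kappa))/\varepsilon)$ examples suffice.

Otherwise $\mathcal T$ contains a table which is not unate. For some input $z$, one setting of its other inputs makes it equal to $z$ and another makes it equal to $\neg z$. Fix the inputs on which the two settings agree. Replace each of the rest by a single new input or its negation, so that the two values of this input give the two settings. The result is exclusive-or.

The set $\mathcal T$ also contains a table which is not affine. Some second difference of this table modulo two is nonzero at some point. So some restriction to two inputs has an odd number of ones, and this restriction is AND up to negations. By closure, every target in Theorem 2 is a system over $\mathcal T$, on a schema which does not depend on $k$. ∎

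*Proof of Theorem 4:* The function $\Phi_L(x\oplus k)$ has a chain of width at most $L+4$, in an order independent of $k$. A block needs four symbols, to hold a running sum and one pending input. To compute $\Phi_\ell$, evaluate its $d$ children in succession, using one additional symbol to record that an earlier child has output 0. Then add the block to the resulting bit.

For part a), use the parameters in the proof of Theorem 2. Since $n\ge(q+1)2^L$, we have $L+4\le\log_2n$ for large $q$. A chain of this width is a layered automaton with $O(n\log n)$ states.

For part b), take $d=\lceil\beta\log_2q\rceil$ and $L=\lfloor2c/\beta\rfloor+1$. Then $n=q^{1+o(1)}$, and for $m=\lceil n^c\rceil+1$,

$$m(d\,2^{1-d})^L=q^{\,c-\beta L+o(1)}=o(n^{-c}).$$

The rest of the proof of Theorem 2 applies unchanged. ∎

## References

[1] A. W. Biermann, J. R. C. Fairfield, and T. R. Beres, "Signature table systems and learning," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-12, 1982.

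[2] A. L. Samuel, "Some studies in machine learning using the game of checkers II. Recent progress," *IBM J. Res. Develop.*, vol. 11, pp. 601–617, 1967.

[3] N. H. Bshouty, T. R. Hancock, and L. Hellerstein, "Learning Boolean read-once formulas over generalized bases," *J. Comput. Syst. Sci.*, vol. 50, pp. 521–542, 1995.

[4] M. Kearns, M. Li, L. Pitt, and L. Valiant, "On the learnability of Boolean formulae," in *Proc. ACM Symp. Theory of Computing*, 1987.

[5] M. Kearns and L. Valiant, "Cryptographic limitations on learning Boolean formulae and finite automata," *J. ACM*, vol. 41, pp. 67–95, 1994.

[6] B. ten Cate, "Fitting and learning basis-restricted propositional formulas," arXiv:2609.08961, 2026.

[7] S. A. Goldman, M. J. Kearns, and R. E. Schapire, "Exact identification of read-once formulas using fixed points of amplification functions," *SIAM J. Comput.*, vol. 22, pp. 705–726, 1993.

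[8] R. E. Schapire, "Learning probabilistic read-once formulas on product distributions," *Machine Learning*, vol. 14, pp. 47–81, 1994.

[9] S. Kim, "Key-homomorphic pseudorandom functions from LWE with small modulus," in *Proc. EUROCRYPT*, 2020.

[10] Y. Ding, A. Jain, and I. Komargodski, "A new approach for LPN-based pseudorandom functions: Low-depth and key-homomorphic," in *Proc. ACM Symp. Theory of Computing*, 2025.

[11] A. Daniely and G. Vardi, "From local pseudorandom generators to hardness of learning," in *Proc. Conf. Learning Theory*, 2021.

[12] A. Blum, M. Furst, M. Kearns, and R. J. Lipton, "Cryptographic primitives based on hard learning problems," in *Proc. CRYPTO*, 1993.

[13] A. Blum, A. Kalai, and H. Wasserman, "Noise-tolerant learning, the parity problem, and the statistical query model," *J. ACM*, vol. 50, pp. 506–519, 2003.

[14] W. Leontief, "A note on the interrelation of subsets of independent variables of a continuous function with continuous first derivatives," *Bull. Amer. Math. Soc.*, vol. 53, pp. 343–350, 1947.

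[15] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, vol. 45, pp. 983–1006, 1998.
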